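# A Trichotomy for the Branch-and-Bound Trees of Encoding Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Formulations of a disjunction with the same LP relaxation can behave very differently in branch-and-bound. We compare any two fixed formulations $F$ and $G$ of an irredundant union of $n$ polyhedra that assign one integer vector to each polyhedron. Consider all models that contain at most $N$ copies of the disjunction and have a variable branching tree with at most $N$ leaves under $G$. We show that the worst-case size of the smallest tree under $F$ is $2^{\Theta(N)}$, $2^{\Theta(N/\log N)}$ or, up to polylogarithmic factors, $N^\alpha$ for an explicit $\alpha\le\log_2(n/2+1)$. Two inclusions on a single copy of the disjunction decide which case occurs. It follows that the unbalanced unary encoding is within a polynomial of every such formulation, while every 0-1 encoding that does not contain it can need $2^{\Omega(N/\log N)}$ leaves where the unary encoding needs $N$. It also follows that binarizing integer variables with a fixed range of at least three values can shrink a tree from $2^{\Theta(N/\log N)}$ leaves to $N$, and never by more. The same inclusions separate linear from superpolynomial overhead when infeasible nodes can be recorded and reused.

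*Keywords:* Mixed Integer Programming, Disjunctive Programming, Formulations, Branch-and-Bound

## 1. Introduction

There are many ways to write a choice among $n$ alternatives in a Mixed Integer Programming (MIP) problem. In the framework of Yıldız and Vielma [1], one picks distinct vectors $b^1,\dots,b^n\in\{0,1\}^m$ and models $x\in\{a_1,\dots,a_n\}$ by

$$x=\sum_{i=1}^n a_iy_i,\quad u=\sum_{i=1}^n b^iy_i,\quad \sum_{i=1}^n y_i=1,\quad y\ge 0,\quad u\in\{0,1\}^m. \tag{1}$$

The *unary* encoding uses the unit vectors, the *incremental* encoding uses the vectors $(1,\dots,1,0,\dots,0)$ of length $n-1$, and the *binary* encoding uses all of $\{0,1\}^{\log_2 n}$. Their LP relaxations have the same projection on to $x$, but they branch differently. On problems with one disjunction, the incremental encoding can finish after one branching where the binary encoding needs $\log_2 n$ or the unary encoding needs $n/2$ [1]. That paper ends by observing that the relative performance of encodings is difficult to foresee. Real models contain many disjunctions, and a small loss in each of them may compound. Our aim is to determine by how much.

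Three lines of earlier work bear on this question. The first ranks formulations by their relaxations, either at the root or after branching, as in the hereditary sharpness of Jeroslow and Lowe [2, 3] and the branching metrics of Huchette and Vielma [4]. The second studies binarizations of general integer variables. Owen and Mehrotra [5] argued that they enlarge the tree, and Dash, Günlük and Hildebrand [6] gave a family on which a binarization shrinks it; see also [7]. We are not aware of an earlier superpolynomial gain. The third separates particular pairs of proof systems. The closest work is that of Hwang and Mitchell [8], who proved exponential gaps between 2-way and $d$-way branching in constraint satisfaction, with and without learning. Related separations for variants of resolution appear in [9–11], and we adapt several of their ideas. Our contribution is a classification of all pairs of formulations with one integer vector per alternative, with matching upper and lower bounds on tree size in each class.

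We state the classification in Section 2, and prove its upper bounds in Section 3 and its lower bounds in Section 4. Section 5 treats searches that record infeasible nodes. Section 6 applies the results to the three encodings above, which turn out to realize the three growth rates. Throughout, branching is on single variables and no cutting planes are added. We write $[n]:=\{1,\dots,n\}$ and $\log:=\log_2$. Constants in asymptotic notation may depend on the disjunction and its two formulations, but not on the model.

## 2. Formulations and Tree Size

Let $P_1,\dots,P_n\subseteq\mathbb R^d$, $n\ge2$, be polyhedra with a common recession cone. We assume that their union $X$ is *irredundant*: each $P_i$ has a point $p^i$ that lies in no other member of the family.

A *formulation* $F$ consists of a polyhedron $Q_F$ in variables $(x,y,u)$, on which $u$ is bounded, and distinct *codes* $b^1,\dots,b^n\in\mathbb Z^m$. For $u\in\mathbb Z^m$, we require $\{x:\exists y\ (x,y,u)\in Q_F\}$ to equal $P_i$ if $u=b^i$ and to be empty if $u$ is not a code. This covers big-M formulations, the general integer embedding formulations of [4], and a plain integer variable $x=u\in[n]$. It also covers (1) and its extension to polyhedra [1, Corollary 3.2], which we call *encoding formulations*.

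For nonempty $S\subseteq[n]$, let $\operatorname{box}_F(S)$ be the smallest box containing $\{b^i\}_{i\in S}$, and let

$$\operatorname{cl}_F(S):=\{i: b^i\in\operatorname{box}_F(S)\},\qquad R_F(S):=\operatorname{proj}_x\{(x,y,u)\in Q_F: u\in \operatorname{box}_F(S)\}.$$

These are the alternatives and the relaxation that remain when we branch as far as possible without losing a member of $S$. Both maps are monotone, $R_F(\operatorname{cl}_F(S))=R_F(S)$ and $R_F(\{i\})=P_i$. For an encoding formulation,

$$R_F(S)=\operatorname{conv}\bigcup_{i\in\operatorname{cl}_F(S)}P_i. \tag{2}$$

We compare two formulations $F$ and $G$ through the conditions

$$R_F(S)\subseteq R_G(S)\quad\text{for all nonempty }S\subseteq[n], \tag{R}$$

$$\operatorname{cl}_F(S)\subseteq \operatorname{cl}_G(S)\quad\text{for all nonempty }S\subseteq[n]. \tag{C}$$

A *model* has $k$ *blocks* $x^1,\dots,x^k\in X$, a vector $z$ of further binary variables, and a convex constraint $(x^1,\dots,x^k,z)\in K$. We assume that it is infeasible. This includes proofs of optimality, for which $K$ consists of the side constraints and a strict objective cutoff. To use $F$, we give each block its own copy $(x^j,y^j,u^j)\in Q_F$.

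A *node* is a set of integer bounds on $u^1,\dots,u^k$ and $z$. At the root, $z$ lies in the unit cube and each $u^j$ lies in the smallest integer box $U_F$ containing the projection of $Q_F$ on to $u$. A node is *pruned* if its continuous relaxation is infeasible. A *branch-and-bound tree* divides the range of one integer variable into two intervals at each internal node, and all its leaves are pruned. As in [12], we do not require the branching variable to be fractional in an LP solution. Let $T_F$ be the least number of leaves of such a tree for a given model, and let

$$\Gamma_{F,G}(N):=\sup\{T_F:\text{ models with }k\le N\text{ and }T_G\le N\}.$$

A *split* of $F$ is a partition of $[n]$ into two nonempty *sides* $\{i:b^i_c\le\tau\}$ and $\{i:b^i_c>\tau\}$. Let $\sigma=(S_0,S_1)$ be a split of $G$. For nonempty $D\subseteq[n]$ and $w\in\mathbb R^2_+$, define

$$\psi_\sigma(D;w):=\min\,(r_0w_0+r_1w_1).$$

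The minimum is over all ways of cutting $D$, by successive splits of $F$, into $r_0$ subsets of $S_0$ and $r_1$ subsets of $S_1$. With $\mu_\beta(w):=(w_0^{1/\beta}+w_1^{1/\beta})^\beta$, let

$$\alpha:=\inf\{\beta\ge1:\ \psi_\sigma([n];\cdot)\le\mu_\beta\text{ for every split }\sigma\text{ of }G\}. \tag{3}$$

**Theorem 2.1.** *Let $F$ and $G$ be formulations, with one code per polyhedron, of the same irredundant union of $n$ polyhedra.*

1. *If (R) fails, then $\Gamma_{F,G}(N)=2^{\Theta(N)}$.*
2. *If (R) holds and (C) fails, then $\Gamma_{F,G}(N)=2^{\Theta(N/\log N)}$.*
3. *If (R) and (C) hold, then $\alpha\le\log(n/2+1)$ and $N^\alpha/(\log N)^{O(1)}\le\Gamma_{F,G}(N)\le O(N^\alpha)$.*

The proof occupies the next two sections. We first replace bounds by sets of alternatives.

An *index* is a block or a component of $z$. A *state* $D$ gives each block $j$ a nonempty set $D_j\subseteq[n]$, and each component $j$ of $z$ a nonempty set $D_j\subseteq\{0,1\}$. For components of $z$, the only split is $(\{0\},\{1\})$, and we put $\operatorname{cl}_F(D_j):=D_j$ and $R_F(D_j):=\operatorname{conv}D_j$. A state is *$F$-pruned* if $K\cap\prod_jR_F(D_j)=\emptyset$.

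An *$F$-tree* for a state repeatedly cuts one set into two nonempty parts by a split of $F$, until all leaves are $F$-pruned. Let $t_F$ be the least number of leaves of an $F$-tree for the full state. If $D'\subseteq D$ componentwise, then an $F$-tree for $D$ restricts to one for $D'$ with no more leaves.

We call $S$ *$F$-closed* if $\operatorname{cl}_F(S)=S$, or equivalently if $S$ is an intersection of sides of $F$. Singletons and $[n]$ are closed. A state is closed if all its sets are.

**Lemma 2.2.** *For every model, $t_F\le T_F=O(t_F+k)$. If $F$ is an encoding formulation, then $T_F=t_F$.*

*Proof.* Label each node of a branch-and-bound tree with the alternatives and binary values that satisfy its bounds. Delete the nodes with an empty set, and contract each node that is left with one child. The bounds on $u^j$ at a node with label $D$ contain $\operatorname{box}_F(D_j)$, so the result is an $F$-tree.

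Conversely, all states in an $F$-tree for the full state are closed. We follow such a tree while keeping the bounds on $u^j$ equal to $\operatorname{box}_F(D_j)$. This requires shrinking one box per block at the root and two boxes after each split. We shrink a box by branching. The discarded parts contain no code, so they are pruned once $u^j$ is fixed, at a cost of at most $|U_F\cap\mathbb Z^m|$ leaves per box. For an encoding formulation, shrinking does not change the relaxation and can be omitted. □

It therefore suffices to prove the growth rates for $t_F$ and $t_G$. We will use two operations on a state. To *query* $j$ is to cut $D_j$ into singletons, which is possible because the codes are distinct. To *isolate* a closed set $S$ is to apply the splits whose sides contain $S$ and to cut the discarded parts into singletons. This leaves $D_j\cap S$, if it is nonempty, and the singletons of $D_j\setminus S$.

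## 3. Simulating One Formulation by Another

We begin with the exponent (3).

**Lemma 3.1.** *If (C) holds, then $\alpha\le\log(n/2+1)$, and $\psi_\sigma([n];w)=\mu_\alpha(w)$ for some split $\sigma$ of $G$ and some $w>0$.*

*Proof.* Let $\sigma=(S_0,S_1)$ be a split of $G$ and let $n_e:=|S_e|-1$. By (C), both sides are $F$-closed. Isolating either of them gives

$$\psi_\sigma([n];w)\le\phi(w):=w_0+w_1+\min\{n_0w_0,n_1w_1\}.$$

For $\beta\ge1$, the function $\mu_\beta$ is concave and positively homogeneous. Hence it dominates a homogeneous piecewise-linear function if and only if it does so on the rays that bound the linear pieces. On the two axes, $\phi=\mu_\beta$.

Let $\beta=\log(n/2+1)$. If $n_0n_1=0$, then $\phi$ is linear and $\phi\le\mu_\beta$. Otherwise, it remains to check $w=(n_1,n_0)$. With $g:=\sqrt{n_0n_1}\le n/2-1$, we have $\phi(w)=n-2+g^2$. The inequality of arithmetic and geometric means gives $\mu_\beta(w)\ge2^\beta g$. Thus

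$$\mu_\beta(w)-\phi(w)\ge(g-2)(n/2-1-g),$$

which is nonnegative if $g\ge2$ or $n_0=n_1$. In the remaining cases $\{n_0,n_1\}=\{1,2\}$ and $\{1,3\}$, we have $\phi(w)=5<5.1<\mu_\beta(w)$ and $\phi(w)=7<(1+\sqrt3)^2=\mu_\beta(w)$, respectively. This proves the bound on $\alpha$.

If $\alpha=1$, the second assertion follows from $\psi_\sigma([n];w)\ge w_0+w_1$. If $\alpha>1$ and the assertion failed, then the inequalities in (3) for $\beta=\alpha$ would be strict on all of the finitely many interior rays that need checking. We could then decrease $\alpha$, a contradiction. □

**Proposition 3.2.** *For every model, $t_F\le n^kt_G$. If (R) and (C) hold, then $t_F\le t_G^\alpha$.*

*Proof.* Query all blocks. In each of the $n^k$ resulting states, the restriction of a $G$-tree splits only components of $z$, and it is an $F$-tree because $R_F(\{i\})=R_G(\{i\})$. This proves the first bound.

For the second, we show by induction that if $E$ has a $G$-tree with $t$ leaves, then every state $D\subseteq E$ has an $F$-tree with at most $t^\alpha$ leaves. For $t=1$, this follows from (R). Otherwise, let the root apply $\sigma$ to index $j$, with subtrees of $t_0$ and $t_1$ leaves. If $j$ is a block, we cut $D_j$ as in the definition of $\psi_\sigma$ and apply induction to each part. The number of leaves is at most

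$$\psi_\sigma(D_j;t_0^\alpha,t_1^\alpha)\le\psi_\sigma([n];t_0^\alpha,t_1^\alpha)\le(t_0+t_1)^\alpha.$$

If $j$ is a component of $z$, we copy the split and use $t_0^\alpha+t_1^\alpha\le t^\alpha$. □

Suppose now that only (R) holds. Then $F$ can match the relaxations of $G$, but it carries along alternatives that $G$ has already discarded. These matter only when the same block is split again. We control this with a search lemma, which is a form of the game of Dymond and Tompa [13] for unbounded in-degree. Its proof follows the divide-and-conquer method of Hopcroft, Paul and Valiant [14] and Paterson and Valiant [15].

**Lemma 3.3.** *Let $H$ be an acyclic digraph with at most $A\ge2$ arcs and in-degrees at most $\Delta\ge1$. Suppose that some vertices are marked, that one marked vertex is given, and that a question reveals whether a chosen vertex is marked. Then $O(\Delta+A/\log A)$ questions suffice to find a marked vertex with no marked in-neighbor.*

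*Proof.* Let $q(H)$ be the optimal number of questions in the worst case over the marking and the given vertex, with $q=0$ for the empty graph. Let $e(H)$ be the number of arcs. Asking about all tails shows that $q(H)\le e(H)$.

Divide a topological order into an initial part $V_1$ and a final part $V_2$. Let $q_i:=q(H[V_i])$, and let $c$ be the number of arcs from $V_1$ to $V_2$. Then

$$q(H)\le q_1+q_2+\Delta,\qquad q(H)\le c+\max\{q_1,q_2\}. \tag{4}$$

Indeed, once a marked vertex of $V_1$ is known, $q_1$ questions finish the search. So assume that the given vertex is in $V_2$. For the first bound, solve the problem in $H[V_2]$ and ask about the in-neighbors of the answer. For the second, ask about the tails of the $c$ arcs, and solve the problem in $H[V_2]$ if none is marked.

Let $\rho_h:=2\Delta(2^h-1)$. We claim that

$$q(H)\ge\rho_h\quad\Longrightarrow\quad e(H)\ge h2^h\Delta+q(H)-\rho_h. \tag{5}$$

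We have seen this for $h=0$. For $h\ge1$, let $V_1$ be the shortest initial part with $q_1\ge\rho_{h-1}$. By (4), adding one vertex raises $q$ by at most $\Delta$, so $q_1\le\rho_{h-1}+\Delta$. Again by (4), $q_2\ge\rho_h-\rho_{h-1}-2\Delta=\rho_{h-1}$. Induction and the second bound in (4) now give

$$e(H)\ge(h-1)2^h\Delta+q_1+q_2-2\rho_{h-1}+q(H)-\max\{q_1,q_2\}\ge(h-1)2^h\Delta+q(H)-\rho_{h-1}.$$

Since $\rho_h-\rho_{h-1}=2^h\Delta$, this proves (5).

Take the largest $h$ with $q(H)\ge\rho_h$. Then $q(H)<4\Delta2^h$ and $h2^h\Delta\le A$. Suppose first that $\Delta\le\sqrt A$. If $h\ge\frac14\log A$, then $q(H)\le16A/\log A$, and otherwise $q(H)\le4A^{3/4}$.

For general $\Delta$, ask about the at most $\sqrt A$ vertices whose in-degree exceeds $\sqrt A$. Let $v$ be the earliest vertex known to be marked, and ask about its in-neighbors. If none is marked, we are done. Otherwise, we apply the previous case to the vertices before $v$ of in-degree at most $\sqrt A$. This is correct because all other vertices before $v$ are unmarked. □

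**Proposition 3.4.** *If (R) holds, then $t_F\le2^{O(t_G/\log t_G)}$ for every model with $t_G\ge2$, and $t_F=1$ if $t_G=1$.*

*Proof.* The last assertion is immediate. Take a $G$-tree with $t=t_G\ge2$ leaves, and write $E^v$ for the state at its node $v$. Call a node *big* if it has more than $\theta:=t/\log t$ leaves below it, and a *fork* if it has two big children. There are fewer than $\log t$ forks. We build an $F$-tree in four steps.

*Step 1.* Query the indices that are split at forks. Each resulting state determines a path from the root of the $G$-tree. At a fork, the path takes the side of the split that contains the queried value. At a node with exactly one big child, it moves to that child. It stops at a node with no big child.

Let $v_1,\dots,v_{r-1}$ be the nodes on the path with exactly one big child, and let $v_r$ be its last node. For $s<r$, let $j_s$ be the index split at $v_s$, and let $\mathcal T_s$ be the subtree at the child of $v_s$ that is not big. Let $\mathcal T_r$ be the subtree at $v_r$. These subtrees are disjoint, and each has at most $2\theta$ leaves.

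Given a value for each index, consistent with the queries so far, call $s<r$ *marked* if the value of $j_s$ belongs to its set at the root of $\mathcal T_s$. Position $r$ is always marked. No value leaves the path at a fork, so we have the following property.

$(*)$ If $v$ is on the path and the value of $j$ is not in $E^v_j$, then some marked $s$ has $j_s=j$ and $v_s$ strictly above $v$.

*Step 2.* Walk down the path. On entering a node $v$ through a split of $j$, isolate $\operatorname{cl}_F(E^v_j)$. The walk continues in the isolated part and stops in each discarded singleton. This creates at most $nt$ states. In each of them we know a marked position $s^*$, namely $r$ if the walk was completed and otherwise the position given by $(*)$. Moreover, the current state $D$ satisfies

$$D_j\subseteq\operatorname{cl}_F(E_j^{v_s})\quad\text{for all }j\text{ and all }s\le s^*. \tag{6}$$

*Step 3.* Form a digraph on $[s^*]$ with an arc $s'\to s$ whenever $s'<s$ and $j_{s'}$ is split somewhere in $\mathcal T_s$. An index is split fewer than $n$ times along the path. Hence there are at most $nt$ arcs, and the in-degrees are at most $2n\theta$. Querying $j_s$ reveals whether $s$ is marked. By Lemma 3.3, $O(t/\log t)$ queries find a marked $s\le s^*$ with no marked in-neighbor.

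*Step 4.* Query all indices that are split in $\mathcal T_s$, and also $j_s$ if $s<r$. This takes at most $2\theta$ queries. Each of these values belongs to its set at the root of $\mathcal T_s$. For $j_s$, this holds because $s$ is marked. For the others, it follows from $(*)$ because $s$ has no marked in-neighbor.

The values therefore lead to a leaf of $\mathcal T_s$ whose state $E$ satisfies $D_j\subseteq E_j$ for these indices. Every other index has $E_j=E_j^{v_s}$, so $D_j\subseteq\operatorname{cl}_F(E_j)$ by (6). In both cases, $R_F(D_j)\subseteq R_F(E_j)\subseteq R_G(E_j)$. Thus $D$ is $F$-pruned.

Each query multiplies the number of states by at most $n$, so the $F$-tree has at most $nt\cdot n^{O(t/\log t)}$ leaves. □

## 4. Constructing Hard Models

Side constraints cannot refer to the codes, so we need a way to express logical conditions through the $x$ variables. A *literal* is a pair $(j,i)\in[k]\times[n]$, read as $x^j=p^i$. A *clause* $C$ is a nonempty set of literals, read as their disjunction. A state *violates* $C$ if $i\notin D_j$ for all $(j,i)\in C$.

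Fix an integer $h\ge1$ and a finite set $Y\supseteq\{p^1,\dots,p^n\}$, and let $M$ be twice the $\ell_\infty$-diameter of $Y$. For a clause $C$, let $\lambda:=\lfloor\log|C|\rfloor+1$ and fix a surjection $\{0,1\}^\lambda\to C$. We introduce binary variables $z_C$, arranged as $h+1$ vectors of length $\lambda$. A 0-1 value $\zeta$ of $z_C$ *points to* the image under this surjection of the sum of its $h+1$ vectors modulo 2. We impose

$$\|x^j-p^i\|_\infty\le M\|z_C-\zeta\|_1\quad\text{for each }\zeta\text{, where }\zeta\text{ points to }(j,i). \tag{7}$$

These constraints are linear for $z_C$ in the unit cube. If at most $h$ components of $z_C$ are fixed, they can be completed so as to point to any literal of $C$. If some component equals $1/2$, then (7) holds for all $x\in Y^k$.

Each model below consists of the constraints (7) for a list of clauses and a polyhedral constraint $x\in K_0$. Unless stated otherwise, $K_0$ is the whole space and $Y=\{p^1,\dots,p^n\}$. The next lemma is a potential function version of the Prover–Delayer argument of Pudlák and Impagliazzo [16].

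**Lemma 4.1.**

1. *Under any formulation, a state that violates a clause $C$ has a tree with at most $n(2|C|)^{h+1}$ leaves.*
2. *Let $1\le\kappa\le2^h$, and let $\Phi\ge0$ be a function of $F$-closed tuples $D=(D_1,\dots,D_k)$ with the following properties.*

   (a) *If a split of $F$ cuts $D$ into $D'$ and $D''$, then $\Phi(D)\le\Phi(D')+\Phi(D'')$.*

   (b) *If $\Phi(D)>\kappa$, then each clause has a literal $(j,i)$ with $i\in D_j$ such that replacing $D_j$ by $\{i\}$ divides $\Phi$ by at most $\kappa$.*

   (c) *If $\Phi(D)>\kappa$, then some $x\in K_0\cap Y^k$ has $x^j\in R_F(D_j)$ for all $j$, and $x^j=p^i$ whenever $D_j=\{i\}$.*

   *Then $t_F\ge\Phi([n],\dots,[n])/\kappa$.*

*Proof.* For Claim 1, fix all of $z_C$, which creates at most $(2|C|)^{h+1}$ states. If $z_C$ points to $(j,i)$, query $j$. Each resulting state requires $x^j=p^i$ and $x^j\in P_{i'}$ for some $i'\ne i$, so it is pruned.

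For Claim 2, call $C$ *settled* in a state if $z_C$ is fixed and points to a literal $(j,i)$ with $D_j=\{i\}$. Consider the closed states in which each unsettled clause has fewer than $h$ fixed variables, and let $f$ be the total number of fixed variables in unsettled clauses. We show, by induction with respect to inclusion, that such a state needs at least $2^{-f}\Phi(D)/\kappa$ leaves.

This is trivial if $\Phi(D)\le\kappa$. Otherwise, take $x$ from (c) and set all free components of $z$ to $1/2$. This point is feasible, so any tree must split the state. If it splits a block, the bound follows from (a).

Suppose that it splits a variable of an unsettled clause $C$. If fewer than $h$ variables of $C$ are now fixed, induction gives each child half of the bound. If exactly $h$ are fixed, restrict each child further by applying (b) and completing $z_C$ so that it points to the chosen literal. This settles $C$. Each child therefore needs at least $2^{-(f+1-h)}\Phi(D)/\kappa^2\ge2^{-f-1}\Phi(D)/\kappa$ leaves. □

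Property (c) is automatic when $K_0$ is the whole space. We now apply the lemma three times.

**Proposition 4.2.** *If (R) fails, there are models with $k$ blocks, $t_G=O(k)$ and $t_F=2^{\Omega(k)}$.*

*Proof.* Let $\bar x\in R_F(S)\setminus R_G(S)$, and note that $|S|\ge2$. Choose an affine function $g$ with $g\le0$ on $R_G(S)$ and $g(\bar x)=2$. Choose $c>0$ with $g(p^i)\ge2-c$ for all $i$. The model has the clauses $C_j:=\{j\}\times S$ for $j\in[k]$, with $h=1$, $Y=\{\bar x,p^1,\dots,p^n\}$ and

$$K_0:=\Big\{x:\sum_{j=1}^k g(x^j)\ge k\Big\}.$$

Under $G$, isolate $\operatorname{cl}_G(S)$ in each block in turn. Each discarded state violates a clause, and the last state is pruned because $g\le0$ on $R_G(S)$. Hence $t_G=O(k)$.

Call block $j$ *broken* if $S\not\subseteq D_j$. Let $\Phi(D):=0$ if some $D_j$ is disjoint from $S$. Otherwise, let $\Phi(D):=2^{k/c-\nu}$, where $\nu$ is the number of broken blocks. Take $\kappa=2$.

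To verify (a), assume $\Phi(D)>0$. When a broken block is split, one part still meets $S$. When an unbroken block is split, either one part contains $S$ or both parts meet $S$. In each case (a) holds. For (b), choose any $i\in D_j\cap S$. For (c), use $\bar x$ in the unbroken blocks and some $p^i$ with $i\in D_j$ in the broken ones. Since $\nu<k/c$, we obtain $\sum_jg(x^j)\ge2k-c\nu\ge k$. Thus $t_F\ge2^{k/c-1}$. □

The second construction adapts the pebbling argument of Ben-Sasson, Impagliazzo and Wigderson [9]. In the pebble game on an acyclic digraph, a pebble may be placed on a vertex when all its in-neighbors carry pebbles, and may be removed at any time. Paul, Tarjan and Celoni [17] constructed acyclic digraphs with $k$ vertices and in-degree at most two in which pebbling some vertex $v^*$ requires $\Omega(k/\log k)$ simultaneous pebbles. Adding isolated vertices gives such a digraph for every large $k$.

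**Proposition 4.3.** *If (C) fails, there are models with $k$ blocks, $t_G=O(k)$ and $t_F=2^{\Omega(k/\log k)}$.*

*Proof.* If every side of $G$ were $F$-closed, then every $G$-closed set would be $F$-closed and (C) would hold. So there are a side $S$ of $G$ and an alternative $o\in\operatorname{cl}_F(S)\setminus S$.

Let $H$ be the digraph above, with one block per vertex, and let $h=4$. For each vertex $v$, the model has the clause

$$C_v:=(\{v\}\times S)\cup\{(v',o):v'\text{ is an in-neighbor of }v\}.$$

It also has the clause $\{(v^*,o)\}$. Under $G$, split the blocks by $S$ in topological order, always continuing on the side $S$. The state discarded at $v$ violates $C_v$, and the last state violates $\{(v^*,o)\}$. Hence $t_G=O(k)$.

For disjoint vertex sets $A$ and $B$ with $v^*\in B$, let $\operatorname{peb}(A,B)$ be the number of pebbles needed to pebble some vertex of $B$ in $H-A$. For $v\notin A\cup B$,

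$$\operatorname{peb}(A,B)\le\max\{\operatorname{peb}(A,B\cup\{v\}),\ \operatorname{peb}(A\cup\{v\},B)+1\}. \tag{8}$$

To see this, play an optimal strategy for the first term. If it ends on $v$, keep only that pebble and play an optimal strategy for the second.

Call $(A,B)$ *compatible* with $D$ if $D_v\cap S\ne\emptyset$ for $v\in A$, $o\in D_v$ for $v\in B$, and $S\subseteq D_v$ for all other $v$. In the last case we also have $o\in D_v$, because $D_v$ is $F$-closed. Let $\Phi(D)$ be the maximum of $2^{\operatorname{peb}(A,B)}$ over compatible pairs, or $0$ if there is none. Take $\kappa=16$, and let $(A,B)$ attain the maximum.

To verify (a), suppose that block $v$ is split. If $v\in A\cup B$, or if one part contains $S$, then $(A,B)$ is compatible with one child. Otherwise, both parts meet $S$ and one of them contains $o$. Then $(A\cup\{v\},B)$ is compatible with both children and $(A,B\cup\{v\})$ with one of them, so (a) follows from (8).

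Property (b) is clear for $\{(v^*,o)\}$. For $C_v$, consider $v$ and its in-neighbors in turn, and add each one that is outside $A\cup B$ to $A$ or to $B$. By (8), this can be done at a loss of at most one pebble each. The resulting pair $(A',B')$ is compatible with $D$, and $\operatorname{peb}(A',B')\ge\log\Phi(D)-3>1$. If $v$ were in $B'$ and all its in-neighbors were in $A'$, one pebble would suffice. Hence $v\in A'$, or some in-neighbor $v'$ is in $B'$. Accordingly, restrict $D_v$ to an element of $S$, or $D_{v'}$ to $o$. The pair $(A',B')$ stays compatible, which proves (b).

Finally, $(\emptyset,\{v^*\})$ is compatible with the full state, so Lemma 4.1 gives the bound. □

**Proposition 4.4.** *If (C) holds, then for every $L\ge2$ there is a model with $k=O(L)$, $t_G\le L(\log 2L)^{O(1)}$ and $t_F\ge L^\alpha/n$.*

*Proof.* By Lemma 3.1 and homogeneity, there are a split $\sigma=(S_0,S_1)$ of $G$ and numbers $\pi_0,\pi_1>0$ with $\pi_0+\pi_1=1$ and $\psi_\sigma([n];\pi_0^\alpha,\pi_1^\alpha)=1$. Give a 0-1 string $v$ the weight $\pi(v):=\prod_s\pi_{v_s}$. Consider the binary tree whose internal nodes are the strings of weight greater than $1/L$, with $v0$ and $v1$ as the children of $v$. It has depth $O(\log L)$. Its leaves have total weight one, and each has weight greater than $\min\{\pi_0,\pi_1\}/L$, so there are $O(L)$ of them.

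The model has one block per internal node and $h=\lceil\log n\rceil$. For each leaf $\ell$, it has the clause

$$C_\ell:=\bigcup\big\{\{v\}\times S_{1-e}:\ e\in\{0,1\},\ ve\text{ is a prefix of }\ell\big\}.$$

Under $G$, follow the tree and apply $\sigma$ to block $v$ at node $v$. The state reached at $\ell$ violates $C_\ell$, and $|C_\ell|=O(\log L)$. This gives the bound on $t_G$.

Given $D$, let $W_\ell:=1$ at the leaves and $W_v:=\psi_\sigma(D_v;W_{v0},W_{v1})$ at the internal nodes. All these values are at least one. Let $\Phi(D)$ be the value at the root, and take $\kappa=n$. For the full state, induction from the leaves gives $W_v\ge(L\pi(v))^\alpha$, so $\Phi\ge L^\alpha$.

If only $D_v$ varies, then $\Phi=\varphi(W_v)$, where $\varphi$ is a minimum of affine functions with nonnegative coefficients. Hence $\varphi$ is nondecreasing and subadditive, and $\varphi(s/n)\ge\varphi(s)/n$. If a split of $F$ cuts $D_v$ into $D_v'$ and $D_v''$, then $\psi_\sigma(D_v;\cdot)\le\psi_\sigma(D'_v;\cdot)+\psi_\sigma(D''_v;\cdot)$. This proves (a).

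For (b), fix $\ell$ and note that $D_v\subseteq S_e$ implies $W_v=W_{ve}$. Since $\Phi(D)>1$, there is a longest prefix $ve$ of $\ell$ with $D_v\cap S_{1-e}\ne\emptyset$, and it has $W_{ve}=1$. Cutting $D_v$ into singletons shows that $W_v\le nW_{v(1-e)}$. Restricting $D_v$ to an element of $S_{1-e}$ changes $W_v$ to $W_{v(1-e)}$, and so divides $\Phi$ by at most $n$. □

*Proof of Theorem 2.1.* The upper bounds follow from Lemmas 2.2 and 3.1 and Propositions 3.2 and 3.4. For the lower bounds, apply Lemma 2.2 to Propositions 4.2 and 4.3 with $k=\lfloor N/c\rfloor$, and to Proposition 4.4 with $L=N/(\log N)^c$, where $c$ is a large constant. □

In each of these models, $K$ is a polyhedron with $O(N)$ inequalities. When $X$ is not convex, the binary variables $z$ are also dispensable. Choose $p\in P_i$ and $p'\in P_{i'}$, $p\neq p'$, such that the open segment between them misses $X$. Replace each component $z_s$ by a new block that is constrained to equal $p+z_s(p'-p)$, with $z_s\in[0,1]$ continuous. Restricting the new blocks to $\{i,i'\}$ shows that $t_F$ does not decrease. Querying a new block fixes $z_s$ or prunes the state, so the bound in Claim 1 of Lemma 4.1 remains polynomial in $|C|$. The three rates are therefore attained by models that contain only copies of the disjunction and linear constraints.

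## 5. Recording Infeasible Nodes

Solvers with conflict analysis store sets of bounds that have been shown to be infeasible. One might hope that this removes the dependence on the formulation. We show that (R) and (C) still mark the boundary.

A *derivation* is a sequence of nodes that ends with the root, in which each node is pruned, is contained in an earlier node, or has a branching whose two children appear earlier. Let $L_F$ be the least length of a derivation under $F$.

**Theorem 5.1.** *Let $F$ and $G$ be as in Theorem 2.1.*

1. *If (R) and (C) hold, then $L_F=O(L_G+k)$ for every model.*
2. *If (R) fails, there are models with $k,L_G\le N$ and $L_F=2^{\Omega(N)}$.*
3. *If (C) fails, there are models with $k,L_G\le N$ and $L_F=2^{\Omega(N^{1/3})}$.*

The proof of Claim 3 combines Stålmarck's refutation of the ordering principle [18] with a width argument in the manner of Bonet and Galesi [19] and a random restriction in the manner of [11].

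*Proof.* Define derivations of $F$-closed states by the same three rules, and let $\ell_F$ be their least length. The two constructions in Lemma 2.2 apply step by step and give $\ell_F\le L_F=O(\ell_F+k)$. We may therefore work with states. An *assignment* gives a value to every index.

Under (R) and (C), $G$-closed states are $F$-closed and $G$-pruned states are $F$-pruned. A split of $G$ can be replaced by a query, since each outcome of the query is contained in one of the two children. Hence $\ell_F\le2n\ell_G$. This proves Claim 1.

For Claim 2, use the model of Proposition 4.2, which has $\ell_G=O(k)$. Draw an assignment independently for each $j$ as follows. Choose $\xi_j\in S$ uniformly, choose the first vector of $z_{C_j}$ uniformly, and choose the second so that $z_{C_j}$ points to $(j,\xi_j)$. The first state of a derivation that contains this assignment must be pruned.

Consider a pruned state that contains such an assignment. Call $j$ *touched* if $S\not\subseteq D_j$ or all of $z_{C_j}$ is fixed. At least $k/c$ blocks are touched. Otherwise, we would obtain a feasible point by following the assignment on the touched blocks, with $x^j=p^{\xi_j}$, and by using $\bar x$ and a component of $z_{C_j}$ equal to $1/2$ on the others. The state therefore contains the random assignment with probability at most $(1-1/n)^{k/c}$. Hence $\ell_F=2^{\Omega(k)}$, which proves Claim 2.

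For Claim 3, take $S$ and $o$ as in Proposition 4.3. The ordering principle on $r$ items has Boolean variables $\omega_{ab}$ for $a\ne b$. Its clauses are $\neg\omega_{ab}\vee\neg\omega_{ba}$ and $\neg\omega_{ab}\vee\neg\omega_{bc}\vee\omega_{ac}$ for distinct items, and $B_{r,b}$ for each $b$, where

$$B_{c,b}:=\bigvee_{a\le c,\ a\ne b}\omega_{ab}.$$

For $b<c$, resolving $B_{c,c}$ with clauses of the first two kinds gives $\neg\omega_{cb}\vee B_{c-1,b}$. Resolving this with $B_{c,b}$ gives $B_{c-1,b}$. We reach the empty clause $B_{1,1}$ in $O(r^3)$ steps, and no clause has more than two negated variables.

Give each ordered pair $(a,b)$ two blocks $j$ and $j'$. Replace $\omega_{ab}$ by $\chi_j\vee\chi_{j'}$, where $\chi_j$ says that block $j$ takes a value outside $S$. Each clause expands into at most four clauses, so there is still a resolution refutation of length $O(r^3)$. Our model has $h=1$ and one clause for each expanded initial clause, with $\chi_j$ replaced by $(j,o)$ and $\neg\chi_j$ by $\{j\}\times S$.

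Associate with each clause of the refutation the largest state that falsifies it. This state is $G$-closed. A resolution step becomes one split of $G$ and two containments. The initial states are derived by Claim 1 of Lemma 4.1, at a total cost of $O(r^3)$. Thus $\ell_G=O(r^3)$.

Now take a derivation under $F$. A state *mentions* a pair $(a,b)$ if $S\not\subseteq D_j$ for one of its two blocks, and it mentions a clause $C$ if some component of $z_C$ is fixed. We draw a restriction with independent choices. For each pair, fix a random one of its two blocks to a random element of $S$. For each clause, fix a random one of its two vectors to a random value. Each mentioned object makes the state inconsistent with the restriction with probability at least $1/(2n)$. Suppose that the derivation has fewer than $(1-1/(2n))^{-r/4}$ states. Then there is a restriction under which every consistent state mentions fewer than $r/4$ objects. Fix it.

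Fix also $i_0\in S$. A linear order of the items assigns $o$ to the unrestricted block of $(a,b)$ if $a$ precedes $b$, and $i_0$ otherwise. Together with the restriction, these values satisfy every clause except the one that comes from $B_{r,b}$ for the first item $b$. Call a state *good* if it contains an assignment that extends the restriction, whose block values come from a linear order, and in which every mentioned clause points to a true literal.

The full state is good, and so is every state that contains a good state. A good state is not pruned, because the variables of its unmentioned clauses can be set to $1/2$. Hence the first good state $D$ of the derivation has a split whose children appear earlier. We reach a contradiction by showing that one of them is good.

This is clear unless the split fixes a variable of an unmentioned clause $C$. If the assignment satisfies $C$, we change the unrestricted vector of $z_C$ so that it points to a true literal, and take the child that contains the result. Otherwise, $C$ comes from $B_{r,b}$ for the first item $b$. Fewer than $r/2$ items occur in a mentioned pair or in a pair into which a mentioned clause points. Choose another item $a\ne b$ and move it to the front. Only blocks of unmentioned pairs change their values. Their sets contain $S$ and are $F$-closed, so they also contain $o$, and the new assignment lies in $D$. The mentioned clauses still point to true literals, and $C$ is now satisfied, so we proceed as before. Hence $\ell_F=2^{\Omega(r)}$, which proves Claim 3. □

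## 6. Comparing and Selecting Encodings

Theorem 2.1 identifies the formulations that are within a polynomial of every other one.

**Corollary 6.1.** *Let $U$ be the unary encoding formulation of an irredundant union of $n$ polyhedra, and consider formulations with one code per polyhedron.*

1. *For every formulation $G$ and every model, $T_U\le T_G^{\log(n/2+1)}$. The exponent cannot be lowered if $G$ has a split into two sides of equal size.*
2. *A formulation $F$ has $\Gamma_{F,G}$ polynomially bounded for every $G$ if and only if $\operatorname{cl}_F(S)=S$ and $R_F(S)=\operatorname{conv}\bigcup_{i\in S}P_i$ for all nonempty $S$. Otherwise, $\Gamma_{F,U}(N)=2^{\Omega(N/\log N)}$.*
3. *An encoding formulation has this property if and only if, for each $i$, some coordinate distinguishes $b^i$ from all other codes.*

*Proof.* Every nonempty set is $U$-closed. By (2), $U$ therefore satisfies (R) and (C) against every $G$, and the inequality in Claim 1 follows from Lemmas 2.2 and 3.1 and Proposition 3.2. Splits of $U$ leave at most one part that is not a singleton. A split $\sigma$ into equal sides thus has $\psi_\sigma([n];1,1)\ge n/2+1$, which gives $\alpha\ge\log(n/2+1)$.

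The conditions in Claim 2 are (R) and (C) against $U$, and they imply (R) and (C) against every $G$. So Claim 2 follows from Theorem 2.1. For Claim 3, use (2) and note that all nonempty sets are closed if and only if each $[n]\setminus\{i\}$ is a side. □

The example in [1] compares $n/2+1$ leaves with $2$. By Claim 1, this is exactly the worst exponent that the unary encoding can exhibit, in any model. Its weak down-branch, which removes a single alternative, is the usual objection to it. Claim 3 shows that this same branch is necessary for a polynomial guarantee.

We next consider variables with finitely many values.

**Corollary 6.2.** *Let $P_i=\{a_i\}$ with $a_1<\dots<a_n$. Let $I$ be the incremental encoding formulation or, if $a_i=i$ for all $i$, the plain integer variable. If every side of a formulation $G$ is an interval of $[n]$, then $\Gamma_{I,G}(N)=O(N)$. Otherwise, $\Gamma_{I,G}(N)=2^{\Theta(N/\log N)}$.*

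*Proof.* The $I$-closed sets are the intervals, and $R_I(S)=\operatorname{conv}\{a_i\}_{i\in S}$. Hence (R) always holds, and (C) holds exactly when all sides of $G$ are intervals. In that case every split of $G$ is a split of $I$, so $\alpha=1$. □

This settles the worst-case value of binarization for a fixed range, a question raised by [5, 6]. For $n\ge3$, even the base-two expansion has a side that is not an interval, given by its last bit. There are thus pure integer programs that need $2^{\Omega(N/\log N)}$ leaves in the original variables and at most $N$ after this expansion. No binarization of the individual variables achieves a larger order in the exponent. This remains true with several codes per value. If we select one code for each value, the labeling in Lemma 2.2 turns any branch-and-bound tree into a $G$-tree for the encoding formulation $G$ that has all possible splits.

Table 1 compares the three encodings of the introduction. Its first two rows follow from Corollaries 6.1 and 6.2. For the last row, $S=\{2,\dots,n\}$ has closure $[n]$ under the binary encoding, so (R) fails against both other encodings.

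| | $G$ unary | $G$ incremental | $G$ binary |
|---|---|---|---|
| $F$ unary | – | $N^{\log(n/2+1)}$ | $N^{\log(n/2+1)}$ |
| $F$ incremental | $2^{\Theta(N/\log N)}$ | – | $2^{\Theta(N/\log N)}$ |
| $F$ binary | $2^{\Theta(N)}$ | $2^{\Theta(N)}$ | – |

Table 1: $\Gamma_{F,G}(N)$ for (1) with $a_1<\dots<a_n$ and $n\ge4$ a fixed power of two. The first row is up to polylogarithmic factors.

Perfect balance is in fact an obstacle to a worst-case guarantee. Suppose that all sides of $F$ have $n/2$ elements, as at every level $h\ge1$ of the hierarchy in [1]. If $G$ has a split that $F$ lacks, then a largest side of that split is contained in no side of $F$. Hence (C) fails and $\Gamma_{F,G}(N)=2^{\Omega(N/\log N)}$. There is a simple remedy, which is to declare $y$ binary in (1) along with $u$. Every tree of the chosen encoding remains available, and the bound in Claim 1 of Corollary 6.1 holds as well.

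Finally, our results concern smallest trees in the worst case. They do not account for the cost of a node or for the difficulty of finding a good tree, so they are consistent with experiments that favor logarithmic formulations [4]. We do not know whether the trichotomy extends to arbitrary formulations with several codes per polyhedron, or what replaces it when cutting planes or general disjunctions are allowed.

## References

[1] S. Yıldız, J. Vielma, Incremental and encoding formulations for mixed integer programming, Operations Research Letters 41 (2013) 654–658.

[2] R. Jeroslow, J. Lowe, Modelling with integer variables, Mathematical Programming Studies 22 (1984) 167–184.

[3] R. Jeroslow, Alternative formulations of mixed integer programs, Annals of Operations Research 12 (1988) 241–276.

[4] J. Huchette, J. Vielma, Nonconvex piecewise linear functions: Advanced formulations and simple modeling tools, Operations Research 71 (2023) 1835–1856.

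[5] J. Owen, S. Mehrotra, On the value of binary expansions for general mixed-integer linear programs, Operations Research 50 (2002) 810–819.

[6] S. Dash, O. Günlük, R. Hildebrand, Binary extended formulations, arXiv:1801.01208 (2018).

[7] M. Aprile, M. Conforti, M. Di Summa, Binary extended formulations and sequential convexification, arXiv:2106.00354 (2021).

[8] J. Hwang, D. Mitchell, 2-way vs. d-way branching for CSP, in: Principles and Practice of Constraint Programming (CP 2005), volume 3709 of *Lecture Notes in Computer Science*, Springer, 2005, pp. 343–357.

[9] E. Ben-Sasson, R. Impagliazzo, A. Wigderson, Near optimal separation of tree-like and general resolution, Combinatorica 24 (2004) 585–603.

[10] J. Esteban, N. Galesi, J. Messner, On the complexity of resolution with bounded conjunctions, Theoretical Computer Science 321 (2004) 347–370.

[11] N. Segerlind, S. Buss, R. Impagliazzo, A switching lemma for small restrictions and lower bounds for k-DNF resolution, SIAM Journal on Computing 33 (2004) 1171–1200.

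[12] S. Dey, Y. Dubey, M. Molinaro, Lower bounds on the size of general branch-and-bound trees, Mathematical Programming 198 (2023) 539–559.

[13] P. Dymond, M. Tompa, Speedups of deterministic machines by synchronous parallel machines, Journal of Computer and System Sciences 30 (1985) 149–161.

[14] J. Hopcroft, W. Paul, L. Valiant, On time versus space, Journal of the ACM 24 (1977) 332–337.

[15] M. Paterson, L. Valiant, Circuit size is nonlinear in depth, Theoretical Computer Science 2 (1976) 397–400.

[16] P. Pudlák, R. Impagliazzo, A lower bound for DLL algorithms for k-SAT, in: Proceedings of the Eleventh Annual ACM-SIAM Symposium on Discrete Algorithms, 2000, pp. 128–136.

[17] W. Paul, R. Tarjan, J. Celoni, Space bounds for a game on graphs, Mathematical Systems Theory 10 (1977) 239–251.

[18] G. Stålmarck, Short resolution proofs for a sequence of tricky formulas, Acta Informatica 33 (1996) 277–280.

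[19] M. Bonet, N. Galesi, Optimality of size-width tradeoffs for resolution, Computational Complexity 10 (2001) 261–276.
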